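\documentclass[11pt]{article}
\usepackage{fullpage,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\Ln}{Ln}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\fat}{fat}
\newcommand{\loss}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{\Large\bfseries Tight Generalization Bound for AdaBoost at Every Sample Size\\ via the Dual VC-Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

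\begin{document}
\maketitle

\begin{abstract}
\noindent
We prove that the generalization error of AdaBoost is
\[
O\left(\frac{d\ln(n\gamma^2/d)}{n\gamma}+\frac{d\min\{\ln(n\gamma^2/d),\,d^*\}}{n\gamma^2}+\frac{\ln(1/\delta)}{n}\right).
\]
Here $n$ is the sample size, $\delta$ is the failure probability, and the weak learner has advantage $\gamma$ and uses a class of VC-dimension $d$ and dual VC-dimension $d^*$. For every VC class this improves the recent bound of H{\o}gsgaard by a factor of order $1/\gamma$ once $n$ is large. We also prove a lower bound that matches up to a universal constant, with no upper limit on $n$, whenever $d\gtrsim\ln(d^*/\gamma)$ and $d^*\gtrsim\ln(d/\gamma)$. The upper bound comes from a new margin-based generalization bound for voting classifiers.
\end{abstract}

\section{Introduction}

An empirical $\gamma$-weak learner for a sample $S=((x_1,y_1),\ldots,(x_n,y_n))$ is a procedure $\cW$ that answers any weighting $D$ of the examples with a hypothesis $h$ from a class $\cH\subseteq\{-1,+1\}^{\cX}$ satisfying
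\[
\sum_{i=1}^n D(i)\,\mathbf 1\{h(x_i)\ne y_i\}\le\frac12-\gamma .
\]
Kearns and Valiant~\cite{KV94} asked whether a small advantage of this kind can be amplified to arbitrary accuracy, and Schapire~\cite{Sch90} proved that it can. The standard method is AdaBoost~\cite{FS97}, stated as Algorithm~\ref{alg:ada}, which outputs a weighted vote of the hypotheses it receives.

H{\o}gsgaard~\cite{Hog26} recently showed that if $\cH$ has VC-dimension $d$, then with probability $1-\delta$ the error of AdaBoost is
\begin{equation}\label{eq:old}
O\left(\frac{d\Lambda}{n\gamma^2}+\frac{\ln(1/\delta)}{n}\right),
\qquad\text{where }\Lambda=\max\{1,\ln(n\gamma^2/d)\}.
\end{equation}
This matches a lower bound of H{\o}gsgaard, Larsen and Ritzert~\cite{HLR23}, which holds for $d\gtrsim\ln(1/\gamma)$ and $n\le\exp(\exp(cd))$. That lower bound uses a random class tailored to $n$. It leaves open whether \eqref{eq:old} is the right rate as $n$ grows, or for classes with more structure. We show that in general it is not, and that the missing parameter is the dual VC-dimension $d^*$ of $\cH$. Our result is the following (Theorems~\ref{thm:main} and~\ref{thm:lower} are the formal statements).

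\begin{quote}
After any $T\ge\ln(n)/\gamma^2$ rounds with an empirical $\gamma$-weak learner, the error of AdaBoost is, with probability at least $1-\delta$, at most a universal constant times
\begin{equation}\label{eq:new}
\frac{d\Lambda}{n\gamma}+\frac{d\min\{\Lambda,d^*\}}{n\gamma^2}+\frac{\ln(1/\delta)}{n}.
\end{equation}
If $\gamma\le1/32$, $d\ge C\ln(d^*/\gamma)$ and $d^*\ge C\ln(d/\gamma)$, then \eqref{eq:new} is attained, up to a universal constant, for every $n\ge3d/\gamma^2$ and $e^{-n}\le\delta<1/2$.
\end{quote}

The rate \eqref{eq:new} is never worse than \eqref{eq:old}. For constant $\delta$ it has three regimes:
\[
\frac{d\Lambda}{n\gamma^2}\quad\text{if }\Lambda\le d^*,\qquad\quad
\frac{dd^*}{n\gamma^2}\quad\text{if }d^*\le\Lambda\le\frac{d^*}{\gamma},\qquad\quad
\frac{d\Lambda}{n\gamma}\quad\text{if }\Lambda\ge\frac{d^*}{\gamma}.
\]
Since $d^*<2^{d+1}$~\cite{Ass83}, no new assumption on $\cH$ is involved, and every VC class eventually reaches the third regime. For halfspaces, where $d^*\le d$, the improvement begins at $\Lambda\approx d$. In the third regime our lower bound needs only $\gamma\le1/32$, $d\ge10$ and $d^*\ge2\log_2d$. So for any fixed $d\ge10$, $\gamma\le1/32$ and $\delta<1/2$, the worst-case error of AdaBoost over classes of VC-dimension $d$ is
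\[
\Theta\left(\frac{d\ln n}{n\gamma}\right)\qquad\text{for all large }n,
\]
with universal constants. We do not determine the exact order of the middle term of \eqref{eq:new} when $d<C\ln(d^*/\gamma)$ or $d^*<C\ln(d/\gamma)$. Theorem~\ref{thm:general} gives a further improvement of that term for small $d$.

\begin{algorithm}[H]
\caption{AdaBoost~\cite{FS97,SF12}}\label{alg:ada}
\begin{algorithmic}[1]
\State $D_1(i)\gets1/n$ for $i=1,\ldots,n$
\For{$t=1,\ldots,T$}
\State $h_t\gets\cW(S,D_t)$ and $\epsilon_t\gets\sum_iD_t(i)\mathbf 1\{h_t(x_i)\ne y_i\}$
\State $\alpha_t\gets\frac12\ln((1-\epsilon_t)/\epsilon_t)$ \Comment{if $\epsilon_t=0$, stop and output $H=g=h_t$}
\State $D_{t+1}(i)\gets D_t(i)\exp(-\alpha_ty_ih_t(x_i))/Z_t$, where $Z_t$ normalizes
\EndFor
\State Output $H=\sign(g)$, where $g=\sum_t\alpha_th_t/A$ and $A=\sum_t\alpha_t$
\end{algorithmic}
\end{algorithm}

\section{Related Work}

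Margin-based bounds for voting classifiers originate with Schapire, Freund, Bartlett and Lee~\cite{SFBL98} and were sharpened in~\cite{Bre99,GZ13,HL25,LS25}. The closest work to ours is~\cite{Hog26}. From it we take the reduction, through a small ghost sample, to counting the error sets of voting functions, and the bound $O(d/\gamma^2)$ on the VC-dimension of these sets. Our contribution to the upper bound is a count that is smaller than the one Sauer's lemma provides. Hanneke and Kontorovich~\cite{HK26} use the same kind of reduction, with a different count, for support vector machines. The lower bounds of~\cite{GKLMN19,HLR23} combine random hypotheses with a coupon collector argument, and our construction for the middle term of \eqref{eq:new} is a variant of theirs.

Algorithms other than AdaBoost attain the optimal rate $\Theta(d/(n\gamma^2)+\ln(1/\delta)/n)$~\cite{LR22}. Alon, Gonen, Hazan and Moran~\cite{AGHM23} introduced the $\gamma$-VC dimension, which can be much smaller than $d/\gamma^2$. Da Cunha, Larsen and Zou~\cite{CLZ26} showed that it governs the error of a bagged version of AdaBoost. The dual VC-dimension was used by Moran and Yehudayoff~\cite{MY16} to sparsify majority votes. A separation similar to the one in \eqref{eq:new}, with $\ln n$ multiplied only by the first power of the inverse accuracy, was found by Wei and Yi~\cite{WY18} for the space needed to count points in planar rectangles approximately.

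Our count combines three known ideas: the induction behind Natarajan's lemma~\cite{Nat89,HL95}, the reweighting used to build matchings of low crossing number~\cite{CW89}, and the repeated shrinking of containers from extremal combinatorics~\cite{BMS15,ST15}. We prove the versions that we need.

\section{Setup and Notation}

We write $[N]=\{1,\ldots,N\}$ and $\Ln(t)=\max\{1,\ln t\}$, so that $\Lambda=\Ln(n\gamma^2/d)$, and we set $\sign(0)=1$. A \emph{voting function} is a finite convex combination $g\in\conv(\cH)$. For a distribution $P$ on $\cX\times\{-1,+1\}$ and a sample $S$, let
\[
\loss_P(H)=\p(H(X)\ne Y),\qquad
\loss_P^0(g)=\p(Yg(X)\le0),\qquad
\loss_S^\gamma(g)=\frac1n\sum_{i=1}^n\mathbf 1\{y_ig(x_i)\le\gamma\}.
\]
We call $\cW$ an empirical $\gamma$-weak learner \emph{for $P$} if it is one for almost every $S\sim P^n$. We make the usual measurability assumptions.

The \emph{dual VC-dimension} of $\cH$ is the VC-dimension of the class of maps $h\mapsto h(x)$, $x\in\cX$. Throughout, $d$ and $d^*$ are positive integers that bound the VC-dimension and the dual VC-dimension of $\cH$. We denote independent uniform signs by $\sigma_1,\sigma_2,\ldots$. Besides Sauer's lemma and Hoeffding's inequality, we use three standard facts. In the first two, $\cF$ is a class of $\pm1$-valued functions on a finite set, of VC-dimension at most $d$.

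\begin{itemize}
\item[(F1)] \emph{Haussler's bound}~\cite{Hau95}. For every probability measure $\mu$ and $\eta\in(0,1]$, the class $\cF$ is covered by at most $e(d+1)(2e/\eta)^d\le(30/\eta)^d$ balls of radius $\eta$ in the pseudometric $\mu(f\ne f')$.
\item[(F2)] \emph{Nets}~\cite{BEHW89}. There is a universal $c_0$ such that, for every $f\in\cF$ and every finite list of points $(a_j)_{j\in J}$, some $R\subseteq J$ with $|R|\le c_0d$ has the following property. Every $f'\in\cF$ that agrees with $f$ on $(a_j)_{j\in R}$ has $f'(a_j)\ne f(a_j)$ for at most $|J|/4$ indices $j$.
\item[(F3)] \emph{Dudley's bound}~\cite{Dud67}. If a finite set $V\subseteq\mathbb R^t$ has Euclidean diameter at most $\rho$ and covering numbers $\mathcal N(V,u)$, then $\E\max_{v\in V}\langle\sigma,v\rangle=O\big(\int_0^\rho\sqrt{\ln\mathcal N(V,u)}\,du\big)$.
\end{itemize}

\section{Upper Bound on the Generalization Error of AdaBoost}

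The upper bound rests on the following theorem, which is proved in Section~\ref{sec:margin}.

\begin{theorem}[Margin bound]\label{thm:margin}
There is a universal constant $C$ such that the following holds for all $\gamma\in(0,1]$, $\delta\in(0,1)$, $n\ge1$ and $P$. With probability at least $1-\delta$ over $S\sim P^n$, every $g\in\conv(\cH)$ with $\loss_S^\gamma(g)=0$ has
\[
\loss_P^0(g)\le C\left(\frac{d\Lambda}{n\gamma}+\frac{d\min\{\Lambda,d^*\}}{n\gamma^2}+\frac{\ln(1/\delta)}{n}\right).
\]
\end{theorem}

We combine it with the known margin guarantee of AdaBoost.

\begin{lemma}[{\cite[pp.~111--113]{SF12}; in this form \cite[Lemma~2]{Hog26}}]\label{lem:ada}
Let $n\ge2$, $0<\gamma<1/2$ and $T\ge\ln(n)/\gamma^2$. If $\epsilon_t\le1/2-\gamma$ in every round of Algorithm~\ref{alg:ada}, then $\loss_S^{\gamma/2}(g)=0$.
\end{lemma}

The conclusion also holds if the algorithm stops with $\epsilon_t=0$, since all margins then equal $1$.

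\begin{theorem}[Generalization error of AdaBoost]\label{thm:main}
Let $n\ge2$, $\gamma\in(0,1/2)$ and $\delta\in(0,1)$, and let $\cW$ be an empirical $\gamma$-weak learner for $P$ with values in $\cH$. With probability at least $1-\delta$ over $S\sim P^n$, for every $T\ge\ln(n)/\gamma^2$ the output of AdaBoost satisfies
\[
\loss_P(H)=O\left(\frac{d\Lambda}{n\gamma}+\frac{d\min\{\Lambda,d^*\}}{n\gamma^2}+\frac{\ln(1/\delta)}{n}\right).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:ada} gives $\loss_S^{\gamma/2}(g)=0$, and $\loss_P(H)\le\loss_P^0(g)$. Apply Theorem~\ref{thm:margin} with margin $\gamma/2$.
\end{proof}

\section{Margin-Based Generalization Bound for Voting Classifiers}\label{sec:margin}

We prove a more general statement. Let $\fat_\gamma(\cH)$ be the largest $t$ for which there are examples $(x_1,y_1),\ldots,(x_t,y_t)$ such that, for each $J\subseteq[t]$, some $g\in\conv(\cH)$ has $y_ig(x_i)\le0$ for $i\in J$ and $y_ig(x_i)>\gamma$ for $i\notin J$.

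\begin{theorem}\label{thm:general}
In the setting of Theorem~\ref{thm:margin}, let $\Delta\ge\fat_\gamma(\cH)$ be a positive integer, and put
\[
\beta=\Ln\Big(\frac{d}{\gamma^2\Delta}\Big),\qquad
\Psi=\frac d\gamma\Ln\frac n\Delta+\Delta\min\Big\{\Ln\frac n\Delta,\ d^*\beta\Big\}.
\]
With probability at least $1-\delta$, every $g\in\conv(\cH)$ with $\loss_S^\gamma(g)=0$ has $\loss_P^0(g)\le C(\Psi+\ln(1/\delta))/n$, where $C$ is universal.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:margin} from Theorem~\ref{thm:general}]
We bound $\fat_\gamma(\cH)$ as in~\cite{Hog26}. Given $t$ examples as in its definition, for each $\sigma$ some $g$ has $\sum_i\sigma_i(y_ig(x_i)-\gamma/2)\ge\gamma t/2$. Averaging over $\sigma$ and using (F1) and (F3),
\[
\gamma t/2\le\E\max_{h\in\cH}\sum_i\sigma_iy_ih(x_i)=O(\sqrt{dt}).
\]
So we may take $\Delta=\lceil cd/\gamma^2\rceil$ for a universal $c\ge1$. Then $\beta=1$ and $\Ln(n/\Delta)\le\Lambda$.
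\end{proof}

Theorem~\ref{thm:general} also lets us use bounds on the $\gamma$-VC dimension. If $\cH=-\cH$, then taking half the difference of the witnesses for $J$ and its complement shows that $\fat_\gamma(\cH)$ is at most the $(\gamma/2)$-VC dimension. The latter is $O_d(\gamma^{-2d/(d+1)})$~\cite{AGHM23}. For such classes and fixed $d$ we may therefore take $\Psi=O_d(\gamma^{-1}\Ln n+\gamma^{-2d/(d+1)}\Ln(1/\gamma))$.

\subsection{Reduction to Counting}

Fix integers $N\ge m\ge1$ and examples $(x_1,y_1),\ldots,(x_N,y_N)$. Let $\cF$ be the class of functions $i\mapsto y_ih(x_i)$ on $[N]$, for $h\in\cH$. It has VC-dimension at most $d$. Define
\[
\cA=\big\{I\subseteq[N]:\ |I|=m,\text{ and some }g\in\conv(\cF)\text{ has }g\le0\text{ on }I\text{ and }g>\gamma\text{ on }[N]\setminus I\big\}.
\]

\begin{lemma}[Number of error sets]\label{lem:count}
There is a universal $C_0\ge1$ such that
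\[
|\cA|\le\exp\left(2m+C_0\frac d\gamma\ln\frac Nm+C_0\Delta\min\Big\{\Ln\frac Nm,\ d^*\beta\Big\}\right).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general} from Lemma~\ref{lem:count}]
We use the ghost sample of~\cite{Hog26}. Let
\[
m=\lceil2C_0\Psi+\ln(1/\delta)\rceil,\qquad N=n+m,\qquad\varepsilon=e^4m/n .
\]
Since $m\ge\Delta$, we have $\Ln(N/m)\le2\Ln(n/\Delta)$. Thus $|\cA|\le e^{3m}$ for every list of $N$ examples.

Draw $N$ independent examples from $P$, and let $S$ be the first $n$. Let $E$ be the event that some voting function has $\loss_S^\gamma(g)=0$ and $\loss_P^0(g)\ge\varepsilon$. Given $S\in E$, such a $g$ has nonpositive margin on all of the last $m$ examples with probability at least $\varepsilon^m$. By exchangeability,
\[
\varepsilon^m\p(E)\le\p\big(\{n+1,\ldots,N\}\in\cA\big)=\frac{\E|\cA|}{\binom Nm}\le e^{3m}\Big(\frac mn\Big)^m .
\]
Hence $\p(E)\le e^{-m}\le\delta$.
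\end{proof}

It remains to prove Lemma~\ref{lem:count}. Sauer's lemma alone gives an exponent of about $\Delta\ln(N/m)$. We improve on it by first placing the members of $\cA$ in a few small subsets of $[N]$, and applying Sauer's lemma inside each. Such subsets exist for the following reason. If the members of $\cA$ were too spread out, we could find many pairs of points such that each voter separates only about $d$ of the pairs, while some voting function separates all of them by $\gamma$. This is impossible for more than about $d/\gamma$ pairs.

\subsection{Finding Pairs That Voters Rarely Separate}

A \emph{box} is a tuple $Q=(Q_1,\ldots,Q_k)$ of subsets of $[N]$ of size at most two, called its \emph{sides}. Its support is $\supp Q=\{j:Q_j\ne\emptyset\}$. A set $\cB\subseteq[N]^k$ \emph{realizes} $Q$ if every element of $\prod_{j\in\supp Q}Q_j$ is the restriction of a member of $\cB$. A function \emph{cuts} a side if it takes two different values on it.

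\begin{lemma}\label{lem:boxes}
Let $k\ge1$, $\lambda\ge4$ and $K=(120\lambda^2)^{d^*}$. Every $\cB\subseteq[N]^k$ realizes at least $|\cB|/K^k$ boxes $Q$ such that all sides of $Q$ have size zero or two, and every $f\in\cF$ cuts at most $12c_0d+4k/\lambda$ of them.
\end{lemma}

\begin{proof}
For each $R\subseteq[k]$, $z\in[N]^R$ and $\tau\in\{-1,+1\}^R$, fix $f_{R,z,\tau}\in\cF$ with $f_{R,z,\tau}(z_j)=\tau_j$ for all $j\in R$. If there is no such function, fix an arbitrary member of $\cF$. Define the potential of a box by
\[
\Phi(Q)=\sum_{R\subseteq\supp Q}\lambda^{-|R|}\,\E_{z,\tau}\Big[\lambda^{|\{i\notin R\,:\,f_{R,z,\tau}\text{ cuts }Q_i\}|}\Big],
\]
where $(z,\tau)$ is uniform on $\prod_{j\in R}Q_j\times\{-1,+1\}^R$. For $0\le j\le k$, let $\cQ_j$ be the set of boxes realized by $\cB$ that satisfy
\[
|Q_i|\in\{0,2\}\ \text{ for }i\le j,\qquad|Q_i|=1\ \text{ for }i>j,\qquad\Phi(Q)\le(1+1/\lambda)^{k+j}.
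\]
A box of singletons has potential $(1+1/\lambda)^k$, so $|\cQ_0|=|\cB|$.

\emph{Step 1: $|\cQ_j|\ge|\cQ_{j-1}|/K$.}
Put two boxes of $\cQ_{j-1}$ in the same group if they agree outside coordinate $j$, and fix a group. Write $Q^B$ for the box with the common sides of the group and with $j$-th side $B$. The group is $\{Q^{\{a\}}:a\in G\}$ for some nonempty $G\subseteq[N]$. A singleton is never cut, so
\[
\Phi(Q^{\{a\}})=\Phi(Q^\emptyset)+V_a,
\]
where $V_a\ge0$ is the contribution of the sets $R$ that contain $j$. In particular $Q^\emptyset\in\cQ_j$.

The potential $\Phi(Q^\emptyset)$ is a sum of positive terms indexed by triples $(R,z,\tau)$. Choose a triple with probability proportional to its term, and let $\pi$ be the resulting law of $f_{R,z,\tau}$. Consider $\Phi(Q^{\{a,b\}})$ for distinct $a,b\in G$. A term with $j\notin R$ is the corresponding term of $\Phi(Q^\emptyset)$, multiplied by $\lambda$ if its function cuts $\{a,b\}$. In the terms with $j\in R$, the point $z_j$ is uniform on $\{a,b\}$. Therefore
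\begin{equation}\label{eq:merge}
\Phi(Q^{\{a,b\}})=\Phi(Q^\emptyset)\Big(1+(\lambda-1)\,\pi\big(f(a)\ne f(b)\big)\Big)+\frac{V_a+V_b}2 .
\end{equation}

Among indices $a$ with a given label $y_a$, the maps $f\mapsto f(a)$ form a class of VC-dimension at most $d^*$. Apply (F1) to each of the two labels, with measure $\pi$ and radius $\lambda^{-2}/2$. This partitions $G$ into at most $2(60\lambda^2)^{d^*}\le K$ cells, within each of which $\pi(f(a)\ne f(b))\le\lambda^{-2}$. For distinct $a,b$ in one cell, \eqref{eq:merge} gives
\[
\Phi(Q^{\{a,b\}})\le(1+1/\lambda)\,\frac{\Phi(Q^{\{a\}})+\Phi(Q^{\{b\}})}2\le(1+1/\lambda)^{k+j}.
\]
Also $\cB$ realizes $Q^{\{a,b\}}$, because it realizes $Q^{\{a\}}$ and $Q^{\{b\}}$. So $Q^{\{a,b\}}\in\cQ_j$. If the largest cell has $u\ge|G|/K$ elements, the group yields at least $1+\binom u2\ge u$ members of $\cQ_j$. Different groups yield different boxes, which completes this step. It follows that $|\cQ_k|\ge|\cB|/K^k$.

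\emph{Step 2: boxes in $\cQ_k$ are rarely cut.}
Let $Q\in\cQ_k$ and $f\in\cF$. Let $J$ index the sides cut by $f$, and write $Q_j=\{a_j,b_j\}$ for $j\in J$. Apply (F2) to $f$ and $(a_j)_{j\in J}$ to get $R_1$. Apply it again to $f$ and $(b_j)_{j\in J\setminus R_1}$ to get $R_2$. Put $R=R_1\cup R_2$, let $z_j=a_j$ on $R_1$ and $z_j=b_j$ on $R_2$, and let $\tau_j=f(z_j)$.

The function $f_{R,z,\tau}$ agrees with $f$ on both nets. Hence it agrees with $f$ on both $a_j$ and $b_j$ for all but at most $|J|/2$ indices $j\in J\setminus R$. So it cuts at least $|J|/2-|R|$ sides outside $R$. The pair $(z,\tau)$ has probability $4^{-|R|}\ge\lambda^{-|R|}$. Keeping only this term of the potential,
\[
\lambda^{|J|/2-3|R|}\le\Phi(Q)\le e^{2k/\lambda}\le\lambda^{2k/\lambda}.
\]
Thus $|J|\le6|R|+4k/\lambda\le12c_0d+4k/\lambda$.
\end{proof}

Pairs that are rarely cut have small Rademacher complexity. The routine calculation is in Appendix~\ref{app:calc}.

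\begin{lemma}\label{lem:rad}
Let $1\le s\le t$, and suppose that every $f\in\cF$ cuts at most $s$ of the pairs $\{a_1,b_1\},\ldots,\{a_t,b_t\}$. Then, for a universal $c_1$,
\[
\E\max_{f\in\cF}\sum_{j=1}^t\sigma_j\big(f(a_j)-f(b_j)\big)\le\min\big\{2s,\ c_1\sqrt d\,(st)^{1/4}\big\}.
\]
\end{lemma}

\subsection{Shrinking the Ground Set}

For $U\subseteq[N]$ write $\cA[U]=\{I\in\cA:I\subseteq U\}$.

\begin{lemma}\label{lem:containers}
There is a universal $C_1\ge1$ such that the following holds. Let $r\ge64d^*$, let $|U|\le me^r$, and let $k$ be an integer with
\[
k\ge C_1\Big(\frac d\gamma+\frac d{\gamma^2}e^{-r/(32d^*)}\Big).
\]
Then there are at most $\exp(2kr+m/r)$ subsets of $U$, each of size at most $me^{r/2}$, such that every $I\in\cA[U]$ lies in one of them.
\end{lemma}

\begin{proof}
Put $M=me^{r/2}$ and $\cT=\bigcup_{I\in\cA[U]}I^k$.

\emph{Step 1: $|\cT|<M^k$.}
For each $z\in\cT$ fix $I_z\in\cA[U]$ with $z\in I_z^k$. Form independent random sets $U_1,\ldots,U_k$, each containing every point of $U$ independently with probability $1/m$. Let
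\[
\cB=\{z\in\cT:\ U_j\cap I_z=\{z_j\}\text{ for all }j\in[k]\}.
\]
Since $\frac1m(1-\frac1m)^{m-1}\ge\frac1{em}$, we have $\E|\cB|\ge|\cT|/(em)^k$.

Apply Lemma~\ref{lem:boxes} to $\cB$ with $\lambda=e^{r/(16d^*)}\ge4$, and let $Q$ be one of the resulting boxes. We claim that $t=|\supp Q|$ is at most $k/8$. Assume $t\ge1$, and write $Q_j=\{a_j,b_j\}\subseteq U_j$ for $j\in\supp Q$. Given signs $\sigma_j$, choose $z\in\cB$ with $z_j=b_j$ where $\sigma_j=1$ and $z_j=a_j$ where $\sigma_j=-1$. By the definition of $\cB$, the set $I_z$ contains $z_j$ but not the other point of $Q_j$. So the function $g\in\conv(\cF)$ witnessing $I_z\in\cA$ satisfies $\sigma_j(g(a_j)-g(b_j))>\gamma$ for every $j\in\supp Q$. By convexity, some $f\in\cF$ has $\sum_j\sigma_j(f(a_j)-f(b_j))>\gamma t$.

Let $s\ge1$ be the largest number of sides of $Q$ cut by a member of $\cF$. Lemmas~\ref{lem:rad} and~\ref{lem:boxes} give
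\[
\gamma t\le\min\big\{2s,\ c_1\sqrt d\,(st)^{1/4}\big\},\qquad s\le12c_0d+4k/\lambda .
\]
If $s\le24c_0d$, then $t\le48c_0d/\gamma\le48c_0k/C_1$. Otherwise $s\le8k/\lambda$, and $t\le k$ gives
\[
t\le2c_1\sqrt{\frac{kd}{\gamma^2\sqrt\lambda}}\le\frac{2c_1k}{\sqrt{C_1}} .
\]
In both cases $t\le k/8$ if $C_1$ is large enough, as claimed.

Counting the possible boxes, we obtain
\[
|\cB|\le K^k\sum_{J\subseteq[k],\ |J|\le k/8}\ \prod_{j\in J}\binom{|U_j|}2 .
\]
The $U_j$ are independent and $\E\binom{|U_j|}2=\binom{|U|}2/m^2\le e^{2r}$. Taking expectations gives $|\cT|\le(2eKme^{r/4})^k$. Finally, $2eK=2e\cdot120^{d^*}e^{r/8}<e^{8d^*+r/8}\le e^{r/4}$, so $|\cT|<M^k$.

\emph{Step 2: the subsets.}
For a sequence $z$ of at most $k$ points of $U$, let $w(z)$ be the number of members of $\cT$ that begin with $z$. If $z$ has fewer than $k$ entries, define
\[
U(z)=\{a\in U:\ w(z,a)>w(z)/M\}.
\]
As $\sum_aw(z,a)=w(z)$, we have $|U(z)|\le M$.

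Let $I\in\cA[U]$. Start with the empty sequence $z$, and as long as $z$ has fewer than $k$ entries and $I\not\subseteq U(z)$, append a point of $I\setminus U(z)$. Each step divides $w(z)$ by at least $M$. After $k$ steps we would have $z\in\cT$ and $1=w(z)\le|\cT|/M^k<1$. So the process stops earlier, with $I\subseteq U(z)$.

Since $\cT$ is invariant under permuting coordinates, $U(z)$ depends only on the multiset of entries of $z$. There are at most $\binom{|U|+k}k$ such multisets, and
\begin{equation}\label{eq:binom}
\ln\binom{|U|+k}k\le k\ln\Big(e\Big(1+\frac{me^r}k\Big)\Big)\le k(1+r)+k\ln\Big(1+\frac mk\Big).
\end{equation}
The last term is at most $\sqrt{km}\le(kr+m/r)/2$. So the total is at most $2kr+m/r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Assume $\cA\ne\emptyset$. For $r\ge0$, let $\phi(r)$ be the logarithm of the maximum of $|\cA[U]|$ over $|U|\le me^r$. The family $\cA$ has VC-dimension at most $\fat_\gamma(\cH)\le\Delta$. Sauer's lemma gives $|\cA[U]|\le\sum_{j\le\Delta}\binom{|U|}j\le\binom{|U|+\Delta}\Delta$, and so, as in \eqref{eq:binom},
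\begin{equation}\label{eq:sauer}
\phi(r)\le\Delta(1+r)+m .
\end{equation}
Put $r_0=32d^*\beta$. If $\ln(N/m)\le r_0$, then \eqref{eq:sauer} with $r=\ln(N/m)$ proves the lemma.

Otherwise the minimum in the lemma equals $d^*\beta$. Let $r_i=2^ir_0$, and let $\ell\ge1$ be the least index with $r_\ell\ge\ln(N/m)$. Since $d/\gamma^2\le\Delta e^\beta$ and $\beta\ge1$,
\[
\frac d{\gamma^2}e^{-r_i/(32d^*)}\le\Delta e^{(1-2^i)\beta}\le\Delta e^{1-2^i}.
\]
For $i\ge1$ we may thus apply Lemma~\ref{lem:containers} with $r=r_i$ and $k=\lceil C_1(d/\gamma+\Delta e^{1-2^i})\rceil$. It gives
\[
\phi(r_i)\le\phi(r_{i-1})+4C_1\Big(\frac d\gamma+\Delta e^{1-2^i}\Big)r_i+\frac m{r_i}.
\]
Now $\sum_{i=1}^\ell r_i\le4\ln(N/m)$, $\sum_{i\ge1}2^ie^{1-2^i}\le1$ and $\sum_{i\ge1}1/r_i\le1$. Summing, and using \eqref{eq:sauer} at $r_0$,
\[
\ln|\cA|=\phi(r_\ell)\le2m+16C_1\frac d\gamma\ln\frac Nm+(4C_1+2)\Delta r_0 . \qedhere
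\]
\end{proof}

\section{Lower Bound on the Generalization Error of AdaBoost}

We now show that each term of \eqref{eq:new} is necessary. An \emph{instance} consists of a class $\cH$ of VC-dimension at most $d$ and dual VC-dimension at most $d^*$, a distribution $P$, and an empirical $\gamma$-weak learner for $P$ with values in $\cH$. Our weak learners are deterministic functions of the weighted sample $(S,D)$. The instances may depend on all the parameters.

\begin{theorem}[Lower bound]\label{thm:lower}
There are universal $c,C>0$ such that the following holds. Let $0<\gamma\le1/32$, $d\ge10$, $d^*\ge2\log_2d$, $n\ge3d/\gamma^2$ and $T\ge\ln(n)/\gamma^2$. Let $H$ denote the output of AdaBoost run for $T$ rounds on $S\sim P^n$.
\begin{itemize}
\item[(a)] On some instance, $\loss_P(H)\ge cd\Lambda/(n\gamma)$ with probability at least $1/2$.
\item[(b)] If $d\ge C\ln(d^*/\gamma)$ and $d^*\ge C\ln(d/\gamma)$, then on some instance $\loss_P(H)\ge cd\min\{\Lambda,d^*\}/(n\gamma^2)$ with probability at least $1/2$.
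\item[(c)] If $e^{-n}\le\delta<1/2$, then on some instance $\loss_P(H)\ge\ln(1/\delta)/(4n)$ with probability greater than $\delta$.
\end{itemize}
\end{theorem}

Choosing the instance for the largest of the three terms gives the tightness stated in the introduction. In all three constructions every label is $+1$. The next lemma is checked in Appendix~\ref{app:calc}.

\begin{lemma}\label{lem:coupon}
Let $\kappa,L>0$. If each of $u\ge\kappa e^{2L}$ points has probability $L/n\le1/2$, then with probability at least $1-4/\kappa$ a sample of size $n$ misses at least $\kappa/2$ of them.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
We arrange that the vote is only $O(\gamma)$ on much of the domain. A point there becomes an error if an $O(\gamma)$ share of the voters is altered on it, and each voter can be altered on $\Omega(d)$ points.

\emph{The distribution.} Let $q$ be the largest odd integer not exceeding $1/(2\gamma)$, so $q\ge1/(4\gamma)\ge8$. Put $d'=\lfloor d/10\rfloor$, $L=\Lambda/3$ and $u=\lceil64d'e^{2L}\rceil$. The domain consists of a point $x_\star$ and $q$ groups indexed by $\mathbb Z_q$. Each group has one heavy point and $u$ light points. Each light point has probability $L/n$, for a total of
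\[
\frac{quL}n\le\frac{7de^{3L}}{\gamma n}=7\gamma<\frac12 .
\]
The heavy points and $x_\star$ share the remaining probability equally.

\emph{The class.} For $i\in\mathbb Z_q$, let $b_i$ be $+1$ on $x_\star$ and on the groups $i,i+1,\ldots,i+(q-1)/2$, and $-1$ elsewhere. Let $\cH$ consist of the functions obtained from some $b_i$ by setting its value to $-1$ on at most $d'$ light points.

As $i$ runs around $\mathbb Z_q$, the value of $b_i$ at a point changes at most twice. So on $v=10d'$ points, $\cH$ has at most $2v(ev/d')^{d'}\le(200e)^{d'}<2^v$ patterns, and its VC-dimension is less than $d$. Similarly, $v$ fixed members of $\cH$ take at most $2v$ patterns on the unaltered points of the groups, one on $x_\star$, and $vd'$ on the altered points. If all patterns occur, then $2^v\le vd$, which forces $v\le2\log_2d\le d^*$.

\emph{A first weak learner.} We have $\frac1q\sum_ib_i\ge1/q\ge2\gamma$ everywhere. So for every weighted sample some $b_i$ has error at most $1/2-\gamma$. Let $\cW_0$ return the first such $b_i$.

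Call $S$ \emph{good} if it contains $x_\star$ and all heavy points, and at least $3q/4$ groups have $d'$ or more unsampled points. The first condition fails with probability at most $(q+1)e^{-n/(2q+2)}\le\gamma^{-1}e^{-15/\gamma}\le1/4$. By Lemma~\ref{lem:coupon}, a given group has fewer than $d'$ unsampled points with probability at most $1/16$. By Markov's inequality the second condition fails with probability at most $1/4$. Thus $S$ is good with probability at least $1/2$.

Fix a good $S$ and run AdaBoost with $\cW_0$. Every $b_i$ errs on a heavy point, so $0<\epsilon_t<1/2$. Each $h_t$ is correct on $x_\star$, so the weight of $x_\star$ strictly decreases. Hence $D_1,\ldots,D_T$ are distinct. The voting function $g$ takes a single value $g_j$ on group $j$. These values are positive by Lemma~\ref{lem:ada}, and their average is $1/q$. So more than $q/2$ groups have $g_j\le2/q$. We can therefore select $\lfloor q/8\rfloor$ groups that have $g_j\le2/q$ and at least $d'$ unsampled points.

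No round has a large share of the total weight $A$. Indeed, $Z_t=1/\cosh\alpha_t$, and some heavy point has $g\le1/q$. Unrolling the update rule gives, for every $t$,
\[
\frac1ne^{-A/q}\le\frac1n\sum_{i=1}^ne^{-Ag(x_i)}=\prod_{s=1}^TZ_s\le2e^{-\alpha_t}.
\]
Every $\alpha_s$ is at least $2\gamma$, so $A/q\ge4\gamma^2T\ge\ln(2n)$. It follows that $\alpha_t\le2A/q$.

\emph{Altering the weak learner.} We assign to the selected groups $j$ disjoint sets of rounds $R_j$, such that $h_t=+1$ on group $j$ for all $t\in R_j$, and
\[
A/q<\sum_{t\in R_j}\alpha_t\le3A/q .
\]
This can be done greedily. The rounds that are positive on group $j$ have weight more than $A/2$, and earlier groups use at most $3A/8$. What remains exceeds $A/8\ge A/q$, and each round has weight at most $2A/q$.

Fix $d'$ unsampled points in each selected group. For $t\in R_j$, define $\cW(S,D_t)$ to be $h_t$ with its value set to $-1$ on the fixed points of group $j$. This is well defined because the $D_t$ are distinct. Do this for every good $S$, and let $\cW=\cW_0$ on all other inputs.

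Only unsampled points were altered. So $\cW$ is an empirical $\gamma$-weak learner, and it produces the same $D_t$ and $\alpha_t$ as $\cW_0$. On each fixed point the new vote is less than $2/q-2/q=0$. Hence, for good $S$,
\[
\loss_P(H)\ge\lfloor q/8\rfloor\,d'L/n=\Omega\big(d\Lambda/(n\gamma)\big). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
As in~\cite{HLR23}, the class is random, and the weak learner exploits its knowledge of the unsampled points. By taking $C$ large we may assume that $d$ and $d^*$ exceed any fixed constant. Put
\[
k=\lfloor2^{-13}d/\gamma^2\rfloor,\quad L=\tfrac16\min\{\Lambda,d^*\},\quad u=\lceil2ke^{2L}\rceil,\quad M=\lceil d^*/\gamma^2\rceil,\quad B=\lfloor e^{d/2}\rfloor .
\]
Then $k\ge\lfloor d/8\rfloor$, $M\le e^{d/8}$ and $u+1\le(d/\gamma^2)e^{d^*/3}\le2^{d^*}$.

The domain is $\{0,1,\ldots,u\}$. Each nonzero point has probability $L/n$, for a total of at most $3ke^{3L}/n<1/2$, and $0$ has the rest. The class consists of the constant $+1$ and of $M$ batches of $B$ random hypotheses. All values of the random hypotheses are independent signs with mean $4\gamma$. There are at most $2^d$ hypotheses and $2^{d^*}$ points, so both dimension bounds hold.

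\emph{Selecting hypotheses.} For a set $E$ of $k$ points and a hypothesis $h$, let $\omega_E(h)=\prod_{x\in E}(1+4\gamma h(x))^{-1}$. Let $\mu_E$ be the law of a hypothesis with independent values that are uniform on $E$ and have mean $4\gamma$ elsewhere. Then $\omega_E$ is the density of $\mu_E$ with respect to the law of one of our random hypotheses.

Under $\mu_E$, the variable $\ln\omega_E$ has mean $-\frac k2\ln(1-16\gamma^2)\le16\gamma^2k\le d/8$. It is a sum of $k$ independent terms, each ranging over an interval of length at most $16\gamma$. By Hoeffding's inequality,
\[
\mu_E\big(\omega_E>e^{d/4}\big)\le\exp\Big(-\frac{d^2}{2^{13}\gamma^2k}\Big)\le e^{-d}.
\]

Using independent coins, \emph{accept} each random hypothesis $h$ for $E$ with probability $e^{-d/4}\omega_E(h)$ if this number is at most $1$, and reject it otherwise. An accepted hypothesis has law $\mu_E$ conditioned on $\omega_E\le e^{d/4}$. A batch has no accepted member with probability at most $\exp(-Be^{-d/4}/2)\le e^{-d}$. Let $h_E^i$ be the first accepted member of batch $i$. Then $(h_E^1,\ldots,h_E^M)$ can be coupled to $M$ independent draws from $\mu_E$ so that, with probability at least $1-2Me^{-d}$, it is defined and equals them.

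\emph{The weak learner.} Given $(S,D)$, let $E$ consist of the first $k$ unsampled nonzero points. Return the first of $h_E^1,\ldots,h_E^M$ that has error at most $1/2-\gamma$. If any of these objects does not exist, return the constant $+1$. This is always an empirical $\gamma$-weak learner.

By Lemma~\ref{lem:coupon}, $E$ exists with probability at least $1-2/k$. Fix such a sample, and suppose that the $h_E^i$ are independent draws from $\mu_E$. By Hoeffding's inequality, their average is at least $2\gamma$ at every point outside $E$, except with probability $2^{d^*}e^{-2M\gamma^2}\le e^{-d^*}$. On this event AdaBoost receives one of the $h_E^i$ in every round. So $g=\sum_iw_ih_E^i$, where the probability vector $w$ depends only on the values outside $E$.

Conditionally on those values, the variables $g(x)$, $x\in E$, are independent and symmetric. Each is zero with probability at most $1/2$, as one sees by conditioning on all but one sign of positive weight. So each is negative with probability at least $1/4$. At least $k/8$ of them are then negative, except with probability $e^{-k/32}$.

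Altogether, $\loss_P(H)\ge kL/(8n)$ with probability at least $1-2/k-2Me^{-d}-e^{-d^*}-e^{-k/32}\ge1/2$. By averaging, some fixed outcome of the hypotheses and coins achieves this with probability at least $1/2$ over $S$ alone.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
This is the standard two-point example. Give one point probability $\rho=\ln(1/\delta)/(4n)\le1/4$. Let $\cH$ consist of the constant $+1$ and the hypothesis that errs only on this point. The weak learner returns the latter if the point is unsampled, and the constant otherwise. Then $\loss_P(H)=\rho$ with probability $(1-\rho)^n\ge e^{-2\rho n}=\sqrt\delta>\delta$.
\end{proof}

\appendix
\section{Calculations for Lemmas~\ref{lem:rad} and~\ref{lem:coupon}}\label{app:calc}

\begin{proof}[Proof of Lemma~\ref{lem:rad}]
The vector $v_f=(f(a_j)-f(b_j))_{j\le t}$ has at most $s$ nonzero entries, each equal to $\pm2$. This gives the bound $2s$, and shows that $V=\{v_f:f\in\cF\}$ has diameter at most $4\sqrt s$. Let $\mu$ be uniform on the list $a_1,b_1,\ldots,a_t,b_t$, counted with multiplicity. Then $\|v_f-v_{f'}\|_2^2\le16t\,\mu(f\ne f')$. For $0<u\le4\sqrt s$, (F1) and the inequality $\ln x\le\sqrt x$ give
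\[
\ln\mathcal N(V,u)\le d\ln(480t/u^2)\le d\sqrt{480t}/u .
\]
By (F3), the expectation is $O\big(\sqrt d\,t^{1/4}\int_0^{4\sqrt s}u^{-1/2}\,du\big)=O\big(\sqrt d\,(st)^{1/4}\big)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coupon}]
Let $\rho=L/n$, and let $X$ count the missed points. Then $\E X=u(1-\rho)^n\ge ue^{-2L}\ge\kappa$. Since $(1-2\rho)^n\le(1-\rho)^{2n}$, the indicators of being missed have nonpositive covariances, so $\operatorname{Var}X\le\E X$. Chebyshev's inequality gives $\p(X<\E X/2)\le4/\E X\le4/\kappa$.
\end{proof}

\end{document}
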